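# Matrix-free estimation of spatial variance components: The number of matrix-vector products, up to a logarithmic factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krylov subspace methods fit spatial models by using the correlation matrix only through matrix-vector products. We ask how accurately the variance and the nugget of a Gaussian model can be estimated from $k$ such products. The matrix is otherwise unknown, except that its eigenvalues agree, up to a sufficiently large constant factor, with those of a Matérn model of known smoothness at $N$ evenly separated locations. For sampling densities above a constant, we bound the minimax risk from above and below, and the bounds match once $k$ is multiplied by $\log N$. The upper bound is attained by a deflated Krylov estimator with one probe vector. The lower bound holds for all adaptive randomized procedures. On a fixed domain in $\mathbb R^d$ with smoothness $\nu$, the optimal statistical rate for the variance takes $N^{d/(2\nu+3d)}$ products with a nugget and $N^{(2\nu+d)/(2\nu+3d)}$ without one, up to a factor of order $\log N$.

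**KEYWORDS**

fixed-domain asymptotics, Krylov subspace, matrix-vector complexity, minimax lower bound, variance components

## 1 | INTRODUCTION

Likelihood inference for a Gaussian process at $N$ locations calls for the inverse and the determinant of an $N\times N$ covariance matrix. For large $N$, it is often feasible to multiply this matrix by a vector but not to factorize it. Many methods are therefore built from matrix-vector products (Gardner et al., 2018; Stein et al., 2013). This paper studies how much statistical accuracy a given number of products can buy, however they are used.

Liu et al. (2022) gave one side of this trade-off. They approximate the log-likelihood by conjugate gradient and stochastic Lanczos quadrature, and obtain root-$N$ consistency from $O(\sqrt\kappa\log N)$ iterations and a single probe vector. Their theory requires the condition number $\kappa$ to stay bounded, and it does not say whether fewer products would do.

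Densely sampled data have unbounded $\kappa$. Statistical rates under fixed-domain asymptotics are known for Matérn models (Tang et al., 2021; Zhang, 2004), but these results ignore computation. Stopping the iterations early biases the approximate likelihood (Potapczynski et al., 2021). Filters built from the locations can restore good conditioning on suitable designs (Keshavarz et al., 2018; Stein et al., 2012). For the different task of estimating the latent function, Stankewitz and Szabó (2024) give iteration counts that suffice for optimal posterior contraction.

Lower bounds on the number of products are known for linear systems, eigenvalues, traces and sampling. One approach uses the conditional law of a Wishart matrix after adaptive queries (Braverman et al., 2020), and it extends to spectra with outliers (Dereziński et al., 2025). Another simulates $k$ adaptive products by a block Krylov method with about $k^2$ products (Chewi et al., 2024; Dereziński et al., 2026). Neither settles our question. An estimator need not solve any linear system (Anitescu et al., 2017). Moreover, $k^2$ products can remove $k^2$ leading eigenvalues, which changes the rate when the spectrum decays.

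We consider the covariance matrix $\sigma^2K+\tau^2I$, where $K$ is available only through products and has Matérn-type eigenvalues with decay exponent $\alpha=1+2\nu/d$. Let $V$ be the volume of the domain and $N_e$ the effective sample size when computation is unrestricted. Under the conditions of Section 2, the minimax mean squared error for $\sigma^2$ lies between constant multiples of $1/n_{k\log N}$ and $1/n_k$, where
$$n_k=\min\{N_e,\ (V+k)k^{2/\alpha}\}.$$
A corresponding result holds for $\tau^2$. The bounds are nonasymptotic and cover increasing, mixed and fixed domains. To our knowledge, these are the first lower bounds on the number of products needed to estimate a spatial covariance parameter. The main new tool shows that, once a small Wishart block is planted in $K$, the influence of an eigen-coordinate on any adaptive procedure is nearly a polynomial in its eigenvalue.

Section 2 presents the estimator and the main theorems. Section 3 converts them into computational budgets, Section 4 treats the Matérn model, and Section 5 concludes. Proofs are in the Appendix.

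## 2 | METHODOLOGY

Let $y\in\mathbb R^N$, $N\ge3$, follow the model
$$y\sim\mathcal N(0,\ \sigma^2K+\tau^2I).\tag{1}$$

A *$k$-product procedure* receives $y$, chooses $k$ vectors $q$ one after another, receives $Kq$ for each, and returns an output. Its choices are measurable functions of what it has seen and of independent random numbers. All other computation is free and exact. This covers conjugate gradient, Lanczos quadrature, their block versions, and preconditioners built from sketches or columns of $K$.

Fix $\alpha>1$ and $M\ge1$. For $1\le V\le N$, put
$$\mu(x)=(N/V)(V/x)^\alpha .$$
We use the following conditions.

(A1) $K$ belongs to the class $\mathcal K$ of symmetric matrices whose eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ satisfy $M^{-1}\mu(V+j)\le\lambda_j\le M\mu(V+j)$.

(A2) $(\sigma^2,\tau^2)\in\Theta=[1,2]\times[0,\bar\tau^2]$, where $0\le\bar\tau\le1$.

(A3) $N\ge C_0V$ for a sufficiently large constant $C_0=C_0(\alpha,M)$.

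(A4) $M\ge M_0$ for a sufficiently large constant $M_0=M_0(\alpha)$.

Matérn correlation matrices satisfy (A1), as shown in Section 4. In (A2), $\bar\tau=0$ is the model without a nugget. Assumption (A3) keeps $K$ away from multiples of $I$, where the two parameters are confounded. Assumption (A4) is needed only for the lower bound. Procedures may depend on $\alpha,M,V$ and $\bar\tau$. Unless stated otherwise, the constants $c,C$ and those implied by $\asymp$ depend only on $\alpha$ and $M$.

Define the minimax risk
$$\mathcal R_\sigma(k)=\inf\ \sup_{\mathcal K\times\Theta}\mathbb E(\hat\sigma^2-\sigma^2)^2,$$
where the infimum is over $k$-product procedures, and define $\mathcal R_\tau(k)$ likewise. The rates involve
$$N_e=\min\Big\{N,\ V\Big(\frac N{V\bar\tau^2}\Big)^{1/\alpha}\Big\},\qquad n(k)=(V+k)k^{2/\alpha},\qquad n_k=\min\{N_e,n(k)\},$$
$$e(n)=\min\Big\{\bar\tau^4,\ \frac{\bar\tau^4}N+\frac{n\,\mu(n)^2}{N^2}\Big\}.$$
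Note that $N_e\ge V$, $\mu(N_e)=\max\{\mu(N),\bar\tau^2\}$ and $\mu(n(k))=\mu(V+k)/k^2$.

### 2.1 | Upper bound via deflation and polynomial filtering

With about $k$ products, one can remove $k$ leading eigenvalues. A polynomial of degree $k$ then resolves the remaining spectrum down to $\mu(V+k)/k^2$, and about $n(k)$ eigenvalues lie above that level. This count is classical for conjugate gradient (Axelsson & Lindskog, 1986). We implement it with the randomized range finder of Halko et al. (2011) and a Fejér polynomial, as in accelerated regularization methods (Hanke, 1991).

For an integer $l\ge4$, let $b=C_1\mu(V+l)$ and $t=b/l^2$, where $C_1$ is a large constant. Define polynomials $\rho,\psi_1,\psi_2$ by
$$\rho(b\sin^2\vartheta)=\Big(\frac{\sin l\vartheta}{l\sin\vartheta}\Big)^2,\qquad \psi_1(x)=\frac{\{1-\rho(x)\}^2}x,\qquad\psi_2(x)=\frac{\rho(x)}t .$$
The polynomial $\rho$ has degree $l-1$, and $\rho(0)=1$.

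**Algorithm 1.** Deflated Krylov estimating equations

1. If $l>V$, draw an $N\times2l$ standard Gaussian matrix $\Omega$, and let $\Pi$ be the orthogonal projection onto the complement of the range of $K\Omega$. Otherwise let $\Pi=I$. Regard $S=\Pi K\Pi$ as an operator on the range of $\Pi$.
2. Let $\tilde y=\Pi y$, draw $z\sim\mathcal N(0,\Pi)$, and compute $S^j\tilde y$ and $S^jz$ for $j\le l-1$.
3. Solve the two linear equations
$$\tilde y^\top\psi_a(S)\tilde y=z^\top\psi_a(S)(\hat\sigma^2S+\hat\tau^2I)z,\qquad a=1,2,$$
and project the solution onto $\Theta$. If the system is singular, return any point of $\Theta$.

The algorithm uses at most $4l$ products. Its equations are unbiased for every $l$, so it does not rely on the convergence of a linear solver.

**Theorem 1.** *Under (A1)–(A3), for every $k\ge16$ there is an $l\le k/4$, given in Appendix A.1, for which Algorithm 1 satisfies*
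$$\mathbb E(\hat\sigma^2-\sigma^2)^2\le C/n_k,\qquad \mathbb E(\hat\tau^2-\tau^2)^2\le C\,e(n_k).$$

In particular, $\hat\sigma^2$ is consistent whenever $N_e$ and $k$ tend to infinity, however fast the condition number grows.

### 2.2 | Lower bound via a hidden eigenvalue

Our main result is that no procedure improves on the cost of Algorithm 1 by more than a factor of order $\log N$.

**Theorem 2.** *Under (A1), (A2) and (A4), for every $k\ge1$,*
$$\mathcal R_\sigma(k)\ge c/n_{k\log N},\qquad \mathcal R_\tau(k)\ge c\,e(n_{k\log N}).$$

For a quadratic statistic $y^\top p(K)y$, the influence of the signal along an eigenvector is proportional to $\lambda p(\lambda)$, where $\lambda$ is the eigenvalue. An adaptive procedure has no such algebraic form. The next theorem shows that its influence function nevertheless has this form, up to an exponentially small error. The strategy resembles the polynomial method for query lower bounds (Beals et al., 2001), but here the polynomial comes from analytic continuation of a likelihood.

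Write $\mathcal W_m(r)$ for the Wishart law of order $m$ with $r$ degrees of freedom and identity scale.

**Theorem 3.** *There are absolute constants $c_*\in(0,1)$ and $C_*$ with the following property. Let $k\ge1$ and $L\ge C_*\log(2k)$ be integers, and let $m=kL$. For $\lambda>0$, let*
$$K=U\begin{pmatrix}W&0\\0&\lambda\end{pmatrix}U^\top,\qquad y=U\begin{pmatrix}W^{1/2}g\\ \sqrt\lambda\,\gamma\end{pmatrix},$$
*where $W\sim\mathcal W_m(m+2)$, $U$ is Haar orthogonal, $(g,\gamma)$ is standard normal, and all are independent. For every $k$-product procedure with output $f\in[-1,1]$, there is a polynomial $p$ of degree at most $L$ such that*
$$\big|\mathbb E\{f\,(\gamma^2-1)\}-\lambda p(\lambda)\big|\le e^{-c_*L}\quad\text{for almost every }\lambda\in(0,c_*m/k^2].$$

To deduce Theorem 2, we plant one Wishart block in the spectrum and make the small eigenvalues exchangeable. They then share one influence function. Bessel's inequality makes this function small on the resolved part of the spectrum, and Theorem 3 carries the bound to the unresolved part. The proofs are in Appendices A.2 and A.3.

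### 2.3 | Generalization to spatial linear regression

Suppose that $y$ has mean $X\beta$, where $X$ is known and has a fixed number $p$ of columns. Let $\Pi$ in Algorithm 1 also project out these columns. Then Theorem 1 holds with its constants, including $C_0$, depending also on $p$. The only change in its proof is a shift by $p$ in the interlacing inequality and in the rank of $\Pi$. Theorem 2 holds as well, since $\beta=0$ is a submodel.

## 3 | COMPUTATIONAL ASPECTS

Apart from its products, Algorithm 1 takes $O(Nk^2)$ flops and $O(Nk)$ memory. Under (A1), the condition number $\kappa$ of $K+\bar\tau^2I$ is of order $(N_e/V)^\alpha$. The budget at which $n(k)$ reaches $N_e$ is therefore of order
$$k_*=\min\big\{\sqrt\kappa,\ N_e^{\alpha/(\alpha+2)}\big\}.$$
Theorems 1 and 2 immediately give the following result.

**Corollary 1.** *Under (A1)–(A4), the minimax risk for $\sigma^2$ with unlimited computation is of order $1/N_e$. Algorithm 1 attains this order with $O(k_*)$ products. Any procedure that uses $k\ge1$ products and has maximal risk at most $C'/N_e$ must have $k\ge c'k_*/\log N$, where $c'$ depends only on $C'$, $\alpha$ and $M$.*

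There are thus two regimes. If $V\ge\sqrt\kappa$, the $\sqrt\kappa$ in the iteration count of Liu et al. (2022) is unavoidable up to logarithms, even for procedures that never approximate the likelihood. If $V$ is much smaller than $\sqrt\kappa$, far fewer products suffice, and the condition number no longer measures the cost.

## 4 | MATÉRN EXAMPLE

**Proposition 1.** *Let $K$ be the Matérn correlation matrix with smoothness $\nu$ and range $r$ at $N$ locations in $[0,V^{1/d}]^d$, where $1\le V\le N$. Suppose that their pairwise distances are at least $c_0(V/N)^{1/d}$. Then (A1) holds with $\alpha=1+2\nu/d$ and with $M$ depending only on $d,\nu,r$ and $c_0$.*

Fixed-domain asymptotics correspond to $V=1$. The bound for $\sigma^2$ then decreases as $k^{-(2\nu+3d)/(2\nu+d)}$ until it reaches $1/N_e$. Table 1 lists the resulting budgets. Its last row uses $e(n)\asymp N^{-1}+n^{1-2\alpha}$, which holds for $V=\bar\tau=1$.

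**TABLE 1** Orders of the number of products that give the unrestricted minimax rate when $V=1$. Each is sufficient, and is necessary over $\mathcal K$ up to a factor of order $\log N$. The last two columns are for the exponential covariance in the plane.

| Parameter | Unrestricted risk | Products | Products ($d=2$, $\nu=1/2$) | $\sqrt\kappa$ |
|---|---|---|---|---|
| $\sigma^2$, $\bar\tau=0$ | $N^{-1}$ | $N^{\alpha/(\alpha+2)}$ | $N^{3/7}$ | $N^{3/4}$ |
| $\sigma^2$, $\bar\tau=1$ | $N^{-1/\alpha}$ | $N^{1/(\alpha+2)}$ | $N^{2/7}$ | $N^{1/2}$ |
| $\tau^2$, $\bar\tau=1$ | $N^{-1}$ | $N^{\alpha/\{(2\alpha-1)(\alpha+2)\}}$ | $N^{3/14}$ | $N^{1/2}$ |

On a fixed domain with $d\le3$, the range need not be known. A field with variance $\sigma_0^2$ and range $r_0$ has a law equivalent to that with the working range $r$ and variance $\sigma^2=\sigma_0^2(r/r_0)^{2\nu}$ (Zhang, 2004). Equivalence preserves tightness. Hence, if this $\sigma^2$ satisfies (A2), then $\hat\sigma^2/r^{2\nu}$ estimates the microergodic parameter $\sigma_0^2/r_0^{2\nu}$ with error $O_p(n_k^{-1/2})$.

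## 5 | CONCLUSION

For Matérn-type spectra, we have determined the number of matrix-vector products needed to estimate the variance and the nugget to a given order of accuracy, up to a factor of order $\log N$. We have not removed that factor, and the constants are not sharp.

The lower bound is a worst-case statement over a spectral class, and its hard instances are not Matérn matrices. It does not restrict methods that use the locations, or that multiply by correlation matrices at other ranges. It shows that, on a fixed domain, such further structure is necessary to reach the optimal rate with a polylogarithmic number of products.

## APPENDIX. TECHNICAL DETAILS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### A.1 Proof of Theorem 1

*Proof.* Let $c_1$ be a small constant, fixed below, and let $C_0=80/c_1$. Take the largest integer $l\in[4,k/4]$ with $n(l)\le\min(N_e,c_1N)$, or $l=4$ if there is none. Put $n=n(l)$. Since $n(4)\le80V$, we have
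$$n\asymp n_k,\qquad n\le c_1N,\qquad n\le80N_e,\qquad t=C_1\mu(n),\qquad\tau^2\le Ct .$$

If $l\le V$, then $\|S\|\le b$ for large $C_1$. If $l>V$, Corollary 10.9 of Halko et al. (2011) gives, with probability at least $1-6e^{-l}$,
$$\|\Pi K\|\le C\Big\{\lambda_{l+1}+\Big(l^{-1}\sum_{j>l}\lambda_j^2\Big)^{1/2}\Big\},$$
and again $\|S\|\le b$. Condition on such a $\Pi$. By interlacing, $\lambda_{j+2l}\le\lambda_j(S)\le\lambda_j$.

On $[0,b]$ we have
$$0\le\rho(x)\le\min(1,t/x),\qquad c\min(1,x/t)\le1-\rho(x)\le\min(1,x/t).$$
The first bound follows from the definition. The second follows from the first and the identity $1-\rho=4l^{-2}\sum_{j<l}(l-j)\sin^2j\vartheta$.

In the unknowns $(\sigma^2,\tau^2/t)$, the equations have matrix $J$ with entries $J_{a1}=z^\top S\psi_a(S)z$ and $J_{a2}=tz^\top\psi_a(S)z$. The four functions $x\psi_a$ and $t\psi_a$ take values in $[0,1]$. Since $\alpha>1$, we have $\sum_j\min(1,\lambda_j/t)\le Cn$. Also $\lambda_j(S)\ge ct$ for $j\le n$. Hence
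$$\mathbb EJ_{11}\asymp n,\qquad\mathbb EJ_{12}+\mathbb EJ_{21}\le Cn,\qquad N-Cn\le\mathbb EJ_{22}\le N,$$
with constants that do not depend on $c_1$. Take $c_1$ small. By Bernstein's inequality for weighted chi-squared sums, outside an event of probability $Ce^{-cn}$,
$$J_{11}\asymp n,\qquad J_{12}+J_{21}\le Cn,\qquad J_{22}\asymp N,\qquad\det J\ge cnN .$$

Let $r_a$ be the difference of the two sides of equation $a$ at the true parameter. It has mean zero and variance $4\operatorname{tr}\{\psi_a(S)^2(\sigma^2S+\tau^2I)^2\}$. Thus $\mathbb Er_1^2\le Cn$ and $\mathbb Er_2^2\le C(n+N\tau^4/t^2)$. Outside the exceptional events, Cramer's rule gives
$$|\hat\sigma^2-\sigma^2|\le C(|r_1|/n+|r_2|/N),\qquad|\hat\tau^2-\tau^2|\le Ct(|r_1|+|r_2|)/N .$$
These contribute at most $C/n$ and $C(\bar\tau^4/N+nt^2/N^2)$ to the two risks.

The exceptional events have probability at most $Cn^{-2\alpha}$, because $n\le2l^3$ when $l>V$. The squared errors never exceed $1$ and $\bar\tau^4$, respectively. Since $\mu(n)/N\ge n^{-\alpha}$, both bounds follow. ∎

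### A.2 Proof of Theorem 2

*Proof.* We use a two-point argument. Give $K$ a prior with $P(K\in\mathcal K)\ge7/8$, and let one parameter vary over an interval of length $\ell$. Suppose that, for every $k$-product procedure with output $f\in[-1,1]$, the derivative of $\mathbb Ef$ in that parameter is at most $\Lambda$ in absolute value.

Take two parameter values at distance $\min\{\ell,1/(2\Lambda)\}$. The error probabilities of any test between them sum to at least $3/4$, and to at least $1/2$ when restricted to $K\in\mathcal K$. The minimax risk is therefore at least
$$\min(\ell,1/\Lambda)^2/64.\tag{2}$$
We vary $\sigma^2\in[1,2]$ with $\tau=\bar\tau$, and $\tau^2\in[\bar\tau^2/2,\bar\tau^2]$ with $\sigma=1$.

*Step 1: unrestricted procedures.* Let $K=\operatorname{diag}\{\mu(V+j)\}$. The derivative of $\mathbb Ef$ is bounded by the square root of the Fisher information. That information is at most $CN_e$ for $\sigma^2$ and $CN/\mu(N_e)^2$ for $\tau^2$. Hence
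$$\mathcal R_\sigma(k)\ge c/N_e,\qquad\mathcal R_\tau(k)\ge c\min\{\bar\tau^4,\mu(N_e)^2/N\}\ge c\bar\tau^4/N .$$
This proves the theorem when $n(k\log N)\ge c'N_e$, for any fixed $c'>0$. From now on, assume the opposite inequality with $c'$ small.

*Step 2: the prior.* Let $L=\lceil C_2\log N\rceil$, and put
$$m=kL,\qquad n=n(m),\qquad t=\mu(n)=\mu(V+m)/m^2 .$$
Choose $C_2$ so large that Theorem 3 applies, $e^{-c_*L}\le N^{-\alpha-1}$ and $c_*L^2\ge2^{\alpha+1}$. Then choose $c'$ so that $n\le N/4$. Note that $n\asymp n_{k\log N}$.

Let $j_0$ be the least integer with $\mu(j_0)\le c_*L^2t$. Then $V+m\le j_0\le n$, and $t_0=\mu(j_0)$ satisfies $t_0\ge2t$ and $t_0\asymp L^2t$. Let $N_1=N-j_0-m\ge N/2$. Draw $X_1,\dots,X_{N_1}$ uniformly on $[j_0,N]$, $W\sim\mathcal W_m(m+2)$ and a Haar matrix $U$, all independently. Define
$$K=U\Big[\,tmW\ \oplus\ \operatorname{diag}\{\mu(V+j)\}_{j\le j_0}\ \oplus\ \operatorname{diag}\{\mu(X_i)\}_{i\le N_1}\Big]U^\top .$$

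For suitable constants depending only on $\alpha$, each of the following events has probability at least $0.99$.

- $\|tmW\|\le C\mu(V+m)$.
- $\lambda_{\min}(tmW)\ge t/100$. This follows from $\mathbb E\operatorname{tr}(tmW)^{-1}=1/t$.
- The order statistics satisfy $X_{(i)}\asymp j_0+i$ for all $i$. To see this, write uniform order statistics as ratios of partial sums of exponential variables and use the strong law.

On these events, the $j$th largest eigenvalue of the last two blocks together is of order $\mu(V+j)$ for $j\le N-m$. Inserting $m$ values from $[\mu(N)/100,\ C\mu(V+m)]$ preserves this order for all $j\le N$. Thus $K\in\mathcal K$ by (A4).

*Step 3: the influence function.* Let $(\lambda_j,u_j)$ be the eigenpairs of $K$, now listed block by block. Write $y=\sigma\sum_j\sqrt{\lambda_j}\,\gamma_ju_j+\tau\varepsilon$ with standard normal $\gamma_j$ and $\varepsilon$. Given $K$, the law of $y$ depends on the parameters only through the variances $\sigma^2\lambda_j+\tau^2$. Differentiating each variance through its signal part gives
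$$\frac{\partial\,\mathbb Ef}{\partial\sigma^2}=\frac1{2\sigma^2}\mathbb E\Big\{f\sum_j(\gamma_j^2-1)\Big\},\qquad
\frac{\partial\,\mathbb Ef}{\partial\tau^2}=\frac1{2\sigma^2}\mathbb E\Big\{f\sum_j\frac{\gamma_j^2-1}{\lambda_j}\Big\}.\tag{3}$$

For $j$ in the third block, let $\phi(\lambda)=\mathbb E\{f(\gamma_j^2-1)\mid\lambda_j=\lambda\}$. By exchangeability, $\phi$ does not depend on $j$. The sum $Z=\sum_j\phi(\lambda_j)(\gamma_j^2-1)$ over this block satisfies $\mathbb EfZ=N_1\mathbb E\phi^2$ and $\mathbb EZ^2=2N_1\mathbb E\phi^2$. Hence $N_1\mathbb E\phi^2\le2$, and so
$$\int_{j_0}^N\phi(\mu(x))^2\,dx\le4.\tag{4}$$

Next, write $U=U'U''$, where $U'$ is Haar and $U''$ is an independent Haar rotation of the $m+1$ coordinates formed by the first block and coordinate $j$. Regard $U'$, $\varepsilon$ and all variables attached to the other coordinates as the procedure's own random numbers. After scaling by $tm$, the procedure becomes a $k$-product procedure in the model of Theorem 3. Therefore
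$$|\phi(\lambda)-\lambda p(\lambda)|\le N^{-\alpha-1}\quad\text{for almost every }\lambda\le t_0,\tag{5}$$
for some polynomial $p$ of degree at most $L$.

*Step 4: extrapolation.* For $\lambda=\mu(x)$ with $x\le n$, we have $\lambda^2|dx|=x\mu(x)\,d\lambda/\alpha\ge nt\,d\lambda/\alpha$. Thus (4) and (5) give $\int_t^{t_0}p^2\,d\lambda\le C/(nt)$.

Expand $p$ in Legendre polynomials on $[t,t_0]$. They satisfy $|P_i(-1-x)|\le e^{i\sqrt{2x}}$ for $x\ge0$, and the interval $[0,t]$ corresponds to $x\le C/L^2$. By the Cauchy–Schwarz inequality,
$$\sup_{[0,t]}p^2\le\frac{CL^2}{t_0}\int_t^{t_0}p^2\,d\lambda\le\frac C{nt^2}.$$
Consequently,
$$|\phi(\lambda)|\le\frac{C\lambda}{t\sqrt n}+N^{-\alpha-1}\quad\text{for almost every }\lambda\le t.\tag{6}$$

Now bound (3). Use the Cauchy–Schwarz inequality for the first two blocks, (4) for $x\le n$, and (6) for $x>n$. Since $\int_n^\infty\mu\le Cnt$,
$$\Big|\frac{\partial\,\mathbb Ef}{\partial\sigma^2}\Big|\le C\sqrt{m+j_0}+\int_{j_0}^N|\phi(\mu(x))|\,dx\le C\sqrt n .$$
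Since $N^{-\alpha}/\mu(N)=1/\mu(1)\le1/t$,
$$\Big|\frac{\partial\,\mathbb Ef}{\partial\tau^2}\Big|\le C\,\mathbb E\operatorname{tr}(tmW)^{-1}+\frac{C\sqrt{j_0}}t+\int_{j_0}^N\frac{|\phi(\mu(x))|}{\mu(x)}\,dx\le\frac{CN}{t\sqrt n}.$$
Together with (2) and Step 1, these bounds prove the theorem. ∎

### A.3 Proof of Theorem 3

We compare the law of the observations with a Wishart reference law (Lemma 1) and compute the likelihood ratio exactly (Lemma 2). We then continue it analytically on a good set (Lemma 3) and show that this set has high probability under the true law (Lemma 4). Constants in this section are absolute unless stated otherwise. Since $L\ge C_*\log(2k)$ with $C_*$ large, polynomial factors in $k$ and $L$ are absorbed into $e^{-cL}$.

**Reductions.** Condition on the procedure's random numbers. We may assume that its queries $q_1,q_2,\dots$ are orthonormal, and that it names a final query $q_{k+1}$ which is not answered.

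Let $u$ be the last column of $U$, and regard $W$ as an operator on $u^\perp$. The pair $(W,W^{1/2}g)$ has the law of $(XX^\top,Xg')$, where $X$ is Gaussian with $m+2$ columns and $g'$ is standard normal. Rotating $g'$ to the first axis gives
$$W=x_0x_0^\top+W',\qquad y=\chi x_0+\sqrt\lambda\,\gamma u .$$
Here, given $u$, the vector $x_0$ is standard normal on $u^\perp$, $W'\sim\mathcal W_m(m+1)$ on $u^\perp$, $\chi^2\sim\chi^2_{m+2}$, and these are independent. The density of $W'$ on the positive definite cone is proportional to $e^{-\operatorname{tr}W'/2}$.

Condition also on $\chi$, and assume $m/2\le\chi^2\le2m$, which fails with probability at most $e^{-cm}$. Call the resulting law $P_\lambda$. Put $v=y/\chi$, $\eta=u^\top v=\sqrt\lambda\gamma/\chi$ and
$$F=K-vv^\top=W'+H,\qquad H=(\lambda+\eta^2)uu^\top-\eta(uv^\top+vu^\top).$$
The transcript at time $i$ is $\mathcal T_i=(v,Fq_1,\dots,Fq_i)$. Its Lebesgue measure $d\mathcal T_i$ is that of $v$ and of the components of each $Fq_j$ orthogonal to $q_1,\dots,q_{j-1}$.

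**Notation.** Let $Q=(q_1,\dots,q_i)$ and $A=Q^\top FQ$. When $A\succ0$, define
$$G=QA^{-1/2},\qquad T=I-FGG^\top,\qquad F_i=TF,\qquad w=Tv,\qquad a_i=q_i^\top F_{i-1}q_i .$$
We add time subscripts when needed, and $T_0=I$. Here $T$ projects onto $Q^\perp$ along the range of $FQ$, and $F_i$ is the Schur complement of $A$ in $F$. Gaussian elimination gives $\det A=\prod_ja_j$ and
$$T_i=(I-F_{i-1}q_iq_i^\top/a_i)T_{i-1},\qquad GG^\top=\sum_{j\le i}T_{j-1}^\top q_jq_j^\top T_{j-1}/a_j.\tag{7}$$

Call $\mathcal T_i$ *$D$-regular* if, at all times $j\le i$,
$$a_j\ge m/D,\qquad m/D\le|w_j|^2\le Dm,\qquad\|T_jQ_j\|_F^2\le Dk .$$
By (7), a $D$-regular transcript satisfies
$$\|T\|^2\le Ck,\qquad\|G\|_F^2\le Ck^2/m,\qquad|G^\top v|^2\le Ck,\tag{8}$$
with $C$ depending on $D$.

**Reference law.** Under $P_*$, let $v$ be standard normal, and generate the answers by
$$F_{j-1}q_j=a_jq_j+\sqrt{a_j}\,g_j .$$
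Given the past, $a_j\sim\chi^2_{m+1-j}$, and $g_j$ is independent of $a_j$ and standard normal on $Q_j^\perp$. This is the Wishart recursion used by Braverman et al. (2020). The density of $\mathcal T_i$ is proportional to
$$(\det A)^{-1}\exp\{-(|v|^2+\|FG\|_F^2)/2\}.\tag{9}$$

At time $i$, adjoin a vector $\zeta$, uniform on the unit sphere of $(Q,w)^\perp$, and an independent $\gamma_0\sim\mathcal N(0,1)$. Put $\omega_0=T^\top\zeta$, so that $|\omega_0|^2=1+|(TQ)^\top\zeta|^2$. The *state* $(\mathcal T_i,\zeta,\gamma_0)$ is *$D$-regular* if $\mathcal T_i$ is $D$-regular, $|\omega_0|\le D$ and $|\gamma_0|\le D\sqrt L$. It is *good* if it is 6-regular and $|q_{i+1}^\top\zeta|\le1/4$.

**Lemma 1.** *Under $P_*$, the state at any time $i\le k$ is good with probability at least $1-e^{-cL}$.*

*Proof.* The bounds $m/2\le|v|^2\le2m$ and $a_j\ge m/6$ fail with probability at most $Cke^{-cm}$.

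Consider the sequence $T_jv$, $j\ge0$, or one of the sequences $T_jq_{j'}$, $j\ge j'-1$, which starts at $q_{j'}$. One step maps $z$ to $z'=z-(q_j^\top z)(q_j+g_j/\sqrt{a_j})$. Let $\vartheta$ be the angle between $z$ and $q_j$. Then
$$Y=|z'|^2/|z|^2-1=(|g_j|^2/a_j-1)\cos^2\vartheta-(\tilde g/\sqrt{a_j})\sin2\vartheta,$$
where $\tilde g$ is a coordinate of $g_j$ in a direction determined by the past. Given the past, $|\mathbb EY|+\mathbb EY^2\le C/m$, and $P(|Y|>x)\le Ce^{-cmx^2}$ for $x\le1/2$. Hence $1(|Y|\le1/2)\log(1+Y)$ has conditional mean $O(1/m)$ and is conditionally sub-Gaussian with variance factor $C/m$.

By Azuma's inequality and a union bound, the squared norms of all these sequences stay within a factor $e$ of their initial values, except with probability $Ck^2e^{-cm/k}$. The transcript is then 6-regular.

Finally, $|(TQ)^\top\zeta|^2$ is at most $6k$ times a convex combination of squared coordinates of $\zeta$. Each coordinate satisfies $\mathbb E\exp(cm\zeta_1^2)\le2$. By Jensen's inequality, $P_*(|\omega_0|>6\mid\mathcal T_i)\le2e^{-cL}$ for 6-regular $\mathcal T_i$. The two remaining conditions follow from the tails of $\gamma_0$ and $q_{i+1}^\top\zeta$. ∎

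Under $P_\lambda$, let $\hat u$ be the normalized projection of $u$ onto $Q^\perp$, and define
$$\Delta=THT^\top+THG(I-G^\top HG)^{-1}G^\top HT^\top .$$

**Lemma 2.** *For almost every $\lambda$, the following holds on the set $A\succ\lambda I$. The pair $(\mathcal T_i,\hat u)$ determines $u$. Its density with respect to $P_*(d\mathcal T_i)\,d\hat u$ is a constant, independent of $\lambda$, times*
$$\frac{\det A}{\det(Q^\top KQ-\lambda I)}\ \frac\chi{\sqrt\lambda}\ \exp\Big\{\frac{\lambda-\operatorname{tr}\Delta-\gamma^2}2\Big\}\,1(G^\top HG\prec I).\tag{10}$$
*Given this pair, $F_i=S+\Delta$, where $S\sim\mathcal W_{m-i}(m-i+1)$ on $(Q,u)^\perp$.*

*Proof.* Partition $K$ along the range of $Q$ and $Q^\perp$. Lebesgue measure on symmetric matrices is orthogonally invariant. Induction over the queries therefore gives $dK\,dv=d\mathcal T_i\,dK_{22}$, whatever the adaptive rule.

Fix $\mathcal T_i$, and let $\Sigma(\lambda)=\lambda I+K_{21}(K_{11}-\lambda I)^{-1}K_{12}$. Note that $K_{11}\succeq A\succ\lambda I$. Eigenvectors $u$ of $K$ with eigenvalue $\lambda$ correspond bijectively to null vectors $\hat u$ of $Z=K_{22}-\Sigma(\lambda)$. Regard $Z$ as a symmetric operator on $(Q,u)^\perp$.

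In a basis containing $\hat u$, the differential of $(\lambda,\hat u,Z)\mapsto K_{22}=Z+\Sigma(\lambda)$ is block triangular. Its diagonal blocks are $\hat u^\top\Sigma'(\lambda)\hat u$, $-Z$ and the identity. Differentiating $\det(K-xI)=\det(K_{11}-xI)\det\{K_{22}-\Sigma(x)\}$ at $x=\lambda$ shows that the Jacobian is
$$|\hat u^\top\Sigma'(\lambda)\hat u\,\det Z|=|\det(W-\lambda I)|/\det(K_{11}-\lambda I).$$
Apply the area formula to matrices with a marked eigenpair, once at time $i$ and once at time $0$. Cancelling $|\det(W-\lambda I)|$, which is nonzero almost everywhere, gives
$$dv\,d\lambda\,du\,dW\ \propto\ \det(K_{11}-\lambda I)^{-1}\,d\mathcal T_i\,d\lambda\,d\hat u\,dZ .$$
With respect to the left side, $d\lambda\,P_\lambda$ has density proportional to
$$(\chi/\sqrt\lambda)\exp\{-(\operatorname{tr}W'+|v|^2-\eta^2+\gamma^2)/2\}\,1(W'\succ0\text{ on }u^\perp).$$

Now fix $(\mathcal T_i,\lambda,\hat u)$, which determines $H$ and $W'Q$. Let $S$ be the Schur complement of $Q^\top W'Q$ in $W'$. It is supported on $(Q,u)^\perp$ and is a translate of $Z$. The identities $S=TST^\top$, $TFG=0$ and $G^\top FG=I$ give $S=F_i-\Delta$.

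Positivity of $W'$ on $u^\perp$ is equivalent to $G^\top HG\prec I$ together with $S\succ0$. Since $\operatorname{tr}H=\lambda-\eta^2$,
$$\operatorname{tr}W'-\eta^2=\|FG\|_F^2+\operatorname{tr}S+\operatorname{tr}\Delta-\lambda .$$
Thus $S$ has conditional density proportional to $e^{-\operatorname{tr}S/2}$ on the positive definite cone. Integrating out $S$ and dividing by (9) gives (10). ∎

We next define the state under $P_\lambda$. Write $\hat u$ as a positive multiple of $\zeta+sw/|w|$, where $\zeta$ is a unit vector in $(Q,w)^\perp$. Let $\omega$ be the multiple of $u$ whose projection onto $Q^\perp$ is $\zeta+sw/|w|$. Put $\xi=v^\top\omega$ and $\gamma_0=\gamma|\omega|/|\omega_0|$.

The equation $Q^\top(K-\lambda I)\omega=0$ reads $G^\top F\omega=G^\top(\lambda\omega-\xi v)$. Using $T^\top Q=0$, and then multiplying by $v^\top$, we obtain
$$\omega=\omega_0+sT^\top w/|w|+GG^\top(\lambda\omega-\xi v),\qquad s|w|=\xi(1+|G^\top v|^2)-\lambda v^\top GG^\top\omega.\tag{11}$$
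If the transcript is $D$-regular, $|\lambda|\le\delta^2m/k^2$ with $\delta\le1$, and $|\xi|\le C\delta|\omega|\sqrt L/k$, then (8) and (11) give
$$|s|\le C\delta|\omega|/\sqrt k,\qquad|\omega-\omega_0|\le C\delta|\omega|,\tag{12}$$
with constants depending on $D$.

**Lemma 3.** *Let $D\ge6$, let $\delta$ be small in terms of $D$, and let constants depend on $D$. On $D$-regular states there is a function $\mathcal L(\beta)$, holomorphic for $|\beta|<\delta\sqrt m/k$, such that $dP_\lambda/dP_*=\mathcal L(\sqrt\lambda)$ for almost every $\lambda<\delta^2m/k^2$. Moreover,*
$$|\mathcal L|\le e^{C(1+\delta L)},\qquad\|\Delta\|\le C\delta L,\qquad|s|+|\omega-\omega_0|\le C\delta .$$

*Proof.* Eliminating $s$ from (11) gives $\omega=\omega_0+\lambda R\omega+\xi h$, where
$$R=\Big(I-\frac{T^\top wv^\top}{|w|^2}\Big)GG^\top,\qquad h=(1+|G^\top v|^2)\frac{T^\top w}{|w|^2}-GG^\top v .$$
By (8), the nuclear norm of $R$ is at most $Ck^2/m$, and $|h|\le Ck/\sqrt L$. With $\lambda=\beta^2$, the state therefore determines
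$$\xi=\frac{\beta|\omega_0|\gamma_0}\chi,\qquad\omega=(I-\lambda R)^{-1}(\omega_0+\xi h),\qquad(u,\eta,\gamma)=\frac{(\omega,\ \xi,\ |\omega_0|\gamma_0)}{(\omega^\top\omega)^{1/2}},\tag{13}$$
and hence $s$, $H$ and $\Delta$.

These formulas are holomorphic in $\beta$. Indeed, $|\xi|\le C\delta\sqrt L/k$, so $|\omega-\omega_0|\le C\delta$, while $|\omega_0|\ge1$. It follows from (12) that $m|s|^2\le C\delta^2L$, and from (13) that $|\gamma^2-\gamma_0^2|\le C\delta L$.

Let $E=(\sqrt m\,u/k,\ v/\sqrt k)$. Then $H=EH_0E^\top$ for a $2\times2$ matrix $H_0$ with $\|H_0\|\le C\delta$. By (8), $\|G^\top E\|\le C$ and $\|TE\|\le C\sqrt L$. Hence $\|G^\top HG\|\le C\delta$, and $\Delta$ has rank at most two and norm at most $C\delta L$.

It remains to change variables in (10). Surface measure satisfies $d\hat u\propto(1+s^2)^{-(m+1-i)/2}ds\,d\zeta$. For fixed $\zeta$, the first equation in (11) and $v^\top\omega=\xi$ form a linear system in $(\omega,s,\xi)$. Its determinant in the unknowns $(\omega,\xi)$ has absolute value $\det(Q^\top KQ-\lambda I)/\det A$. Its determinant in $(\omega,s)$ has absolute value $|w|\det(I-\lambda R)$. By Cramer's rule, $s$ and $\xi$ are in affine bijection, and $|ds/d\xi|$ is the ratio of these two quantities. Also $(\chi/\beta)\,d\xi=|\omega_0|\,d\gamma_0$. Therefore
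$$\mathcal L(\beta)=C_i\,\frac{\sqrt m\,|\omega_0|}{|w|}\ \frac{\exp\{(\lambda-\operatorname{tr}\Delta+\gamma_0^2-\gamma^2)/2\}}{(1+s^2)^{(m+1-i)/2}\det(I-\lambda R)},\tag{14}$$
where $C_i$ depends on neither $\beta$ nor the state.

The preceding bounds give $\big|\log|\mathcal L/C_i|\big|\le C(1+\delta L)$. For almost every positive $\beta$ in the disc, the integral of $\mathcal L$ over good states is at most one. By Lemma 1, these states have $P_*$-probability at least $1/2$. Thus $C_i\le e^{C(1+\delta L)}$. ∎

**Lemma 4.** *There is an absolute $\delta>0$ such that, for almost every $\lambda<\delta^2m/k^2$, the state at time $k$ is good with $P_\lambda$-probability at least $1-e^{-cL}$.*

*Proof.* Let $D=10^5$. By Lemmas 1 and 3, for small $\delta$ and each $i$,
$$P_\lambda(\text{the state at time $i$ is $D$-regular but not good})\le e^{C(1+\delta L)}e^{-cL}\le e^{-cL/2}.\tag{15}$$
It therefore suffices to show that a good state is followed by a $D$-regular state with probability at least $1-Ce^{-cm}$, and that the initial state is $D$-regular with probability at least $1-e^{-cL}$.

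Suppose that the state at time $i$ is good, and write $q=q_{i+1}$. For small $\delta$, Lemma 3 gives
$$|q^\top\hat u|\le1/3,\qquad\|\Delta\|\le m/100,\qquad|\omega|\le7,\qquad|\gamma|\le7\sqrt L .$$
Let $q'$ be the projection of $q$ onto $(Q,u)^\perp$, so that $|q'|^2\ge8/9$. By Lemma 2, $Sq=aq'+|q'|\sqrt a\,g$, where $a\sim\chi^2_{m-i+1}$ and $g$ is standard normal on $(Q,u,q)^\perp$.

Except with probability $Ce^{-cm}$, the three quantities $a$, $|g|^2$ and the squared norm of the projection of $g$ onto $(Q,u,q,w)^\perp$ lie in $[m/2,2m]$. In that case $m/3\le a_{i+1}\le3m$. The vector $x=F_iq/a_{i+1}$ has norm at most $9$ and lies at distance at least $1/7$ from the line spanned by $w$. Since $T_{i+1}=(I-xq^\top)T_i$, we get $\|T_{i+1}Q_{i+1}\|_F^2\le100(6k+1)$ and
$$10|w|\ \ge\ |w_{i+1}|\ \ge\ \max\{|q^\top w|/7,\ |w|-9|q^\top w|\}\ \ge\ |w|/64 .$$
Thus $\mathcal T_{i+1}$ is $D$-regular.

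The projection of $u$ onto $Q_{i+1}^\perp$ has norm at least $(1/7)\sqrt{8/9}>1/8$. The variables at time $i+1$, which are defined almost surely by Lemma 2, therefore satisfy $|\omega|\le8\sqrt{1+s^2}$ and $|\xi|=|\eta||\omega|\le C\delta|\omega|\sqrt L/k$. For small $\delta$, (12) gives $|\omega|\le9$, $|\omega_0|\le10$ and $|\gamma_0|\le10\sqrt L$. So the new state is $D$-regular.

At time $0$, we have $|\gamma|\le\sqrt L$ and $m/2\le|v|^2\le3m$ except with probability $e^{-cL}$. The projection of $u$ is $u$ itself, so the preceding paragraph applies. A union bound over time, together with (15), completes the proof. ∎

*Proof of Theorem 3.* At time $k$, with $\gamma$ given by (13), define
$$\Phi(\beta)=\mathbb E_*\{1(\text{good})\,f\,(\gamma^2-1)\,\mathcal L(\beta)\}.$$
By Lemma 3, $\Phi$ is holomorphic for $|\beta|<\delta\sqrt m/k$ and is bounded there by $CLe^{C\delta L}$. It is even, because the integrand is unchanged under $(\beta,\gamma_0)\mapsto(-\beta,-\gamma_0)$. It is therefore holomorphic in $\lambda=\beta^2$. By Lemma 4 and the Cauchy–Schwarz inequality,
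$$|\mathbb E_\lambda\{f(\gamma^2-1)\}-\Phi(\sqrt\lambda)|\le e^{-cL}\quad\text{for almost every }\lambda<\delta^2m/k^2 .$$

At $\beta=0$ we have $\gamma=\gamma_0$, and (14) does not depend on $\gamma_0$. Hence, for small $\delta$,
$$|\Phi(0)|\le Ce^{C\delta L}\,\big|\mathbb E\{(\gamma_0^2-1)1(|\gamma_0|\le6\sqrt L)\}\big|\le e^{-cL}.$$
Let $\lambda p(\lambda)$ be the sum of the Taylor terms of $\Phi$ of degrees $1,\dots,L$ in $\lambda$. By Cauchy's estimates, the terms of higher degree sum to at most $CLe^{C\delta L}4^{-L}\le e^{-cL}$ on $|\lambda|\le\delta^2m/(4k^2)$.

Finally, average $p$ over $\chi$ and the procedure's random numbers, taking $p=0$ when $\chi^2\notin[m/2,2m]$. Its coefficients are measurable and bounded, so Fubini's theorem gives the result. ∎

### A.4 Proof of Proposition 1

*Proof.* Constants here depend on $d,\nu,r$ and $c_0$. Let $s=d\alpha/2$ and $h=(V/N)^{1/d}$. The Matérn spectral density is of order $(1+|\omega|^2)^{-s}$. Hence $\lambda_j$ is of the order of the $j$th squared singular value of the evaluation map $\mathcal E:H^s(\mathbb R^d)\to\mathbb R^N$. For $h\le\rho\le1$, note that $h^{-d}\rho^{2s}=\mu(V\rho^{-d})$.

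For the upper bound, take $f$ in the unit ball of $H^s$. Multiply it by a smooth cutoff that equals one on the domain and vanishes beyond distance one from it. Regard the result as a function on a torus of side $V^{1/d}+4$, where its $H^s$ norm is at most $C$. Let $f_0$ be its part with frequencies up to $1/\rho$, and $f_i$ its part with frequencies in $(2^{i-1}/\rho,2^i/\rho]$. The Plancherel–Pólya inequality for separated points gives
$$|\mathcal Ef_i|^2\le C(h^{-1}+2^i/\rho)^d\|f_i\|_{L^2}^2\le Ch^{-d}\rho^{2s}2^{-i(2s-d)},\qquad i\ge1 .$$
Since $2s>d$ and $f_0$ lies in a space of dimension at most $CV\rho^{-d}$, we get $\lambda_j\le C\mu(V\rho^{-d})$ for $j>CV\rho^{-d}$. Applying the same inequality to $f_0$ with $\rho=1$ gives $\lambda_1\le C\mu(V)$. Together, these give $\lambda_j\le C\mu(V+j)$.

For the lower bound, cover the domain by at most $CV\rho^{-d}$ grid cubes of side $\rho$. Each contains at most $C(\rho/h)^d$ locations. Hence at least $cV\rho^{-d}$ of them contain at least $c(\rho/h)^d$ locations. Keep a fixed fraction of these whose doubles are disjoint, and take rescaled smooth bumps $\varphi_i$ that equal one on the cubes and are supported in the doubles.

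For $f=\sum_ix_i\varphi_i$, interpolation between integer orders gives $\|f\|_{H^s}^2\le C\rho^{d-2s}|x|^2$, while $|\mathcal Ef|^2\ge c(\rho/h)^d|x|^2$. Thus $\lambda_j\ge c\mu(V\rho^{-d})$ for $j\le\lceil cV\rho^{-d}\rceil$, which gives the claim for $j\le cN$. Disjoint bumps of radius of order $h$ at all the locations give $\lambda_N\ge c\mu(N)$, which covers the remaining indices. ∎
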